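\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Swap}{Swap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\MSE}{MSE}
\allowdisplaybreaks

\title{Pure Differential Privacy via Imperfect Shuffling:\\
A Sharp Threshold for One Shuffler and a Transfer Theorem for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

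\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ users count their bits in one round, sending any number of messages through one shuffler, and that pure $\eps$-differential privacy must hold for every $\gamma$-imperfect shuffler. We show that for fixed $\eps,\gamma>0$ the optimal error has a sharp threshold at $\gamma=\eps$. Below the threshold, it converges to the error of a trusted curator with budget $\eps-\gamma$. It is $\Theta(n^{1/3})$ at the threshold and $\Theta(\sqrt n)$ above it. The same law holds for $(\eps,\delta)$-privacy with a differentially oblivious shuffler when $\delta=o(n^{-1/3})$.

We then show that a second, independent shuffler removes the loss. For every $\gamma$ and every $\alpha\in(0,1)$, any $(\eps,\delta)$-private shuffle protocol with bounded communication, including one with $\delta=0$, can be compiled into a one-round $(\eps+\alpha,\delta)$-private protocol for two $\gamma$-imperfect shufflers, with nearly the same output. The communication is polynomial in $e^\gamma$, $1/\alpha$ and the total communication of the original protocol.
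\end{abstract}

\section{Introduction}
Differential privacy (DP) limits what the output of a computation can reveal about any one participant.

\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
A randomized algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(x)\in E]\le e^\eps\Pr[\mathcal A(x')\in E]+\delta$ for all events $E$ and all $x,x'$ that differ in one user's input. If $\delta=0$, it is \emph{pure} $\eps$-DP.
\end{definition}

The basic test case for a model of privacy is \emph{counting}: user $i\in[n]$ holds a bit $x_i$, and an analyzer must estimate $\sum_ix_i$. A trusted curator can add discrete Laplace noise~\cite{GRS12}, which has mean squared error (MSE)
\[V(\eps):=\frac{2e^{-\eps}}{(1-e^{-\eps})^2}.\]
In the local model, where nobody is trusted, the optimal MSE is $\Theta_\eps(n)$~\cite{BNO08,CSS12}. The shuffle model~\cite{BEM17,EFM19,CSU19} assumes only that the messages are uniformly permuted on their way to the analyzer. This is enough for constant error~\cite{BBGN20,GMPV20}, even under pure DP~\cite{GGK20,CY22,GKM23}.

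Ghazi, Kumar, Manurangsi, Nelson and Zhou~\cite{GKMNZ23} asked what survives when the permutation is only roughly uniform. They showed that, under approximate DP, a particular summation protocol keeps its accuracy. They left open whether a general theorem transfers privacy guarantees from perfect to imperfect shufflers. They also asked what happens when all messages pass through a single shuffler, and when the shuffler's guarantee has an additive error. We answer the first two questions for pure DP, and we treat additive error for counting. The answers depend sharply on whether there is one shuffler or two.

\subsection{Model and Motivation}
Let $\Swap(\pi,\pi')$ be the least number of transpositions that turn the permutation $\pi$ into $\pi'$.

\begin{definition}[Imperfect shuffler~\cite{GKMNZ23}]
A \emph{$\gamma$-imperfect shuffler} maps a vector $z$ of $N$ messages to $z\circ\pi$. The permutation $\pi$ is drawn, independently of $z$, from a distribution $\mu$ with $\mu(\pi)\le e^{\gamma\Swap(\pi,\pi')}\mu(\pi')$ for all $\pi,\pi'$.
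\end{definition}

Such shufflers arise when users hide their identities by delaying their messages at random~\cite{GKMNZ23}. Work on lightweight anonymity protocols uses a weaker guarantee, under which the leakage may also depend on the contents of the messages.

\begin{definition}[Differentially oblivious shuffler, cf.~\cite{GKLX22,ZS22,ZSCM23}]
A \emph{$(\gamma,\delta)$-DO shuffler} is a randomized map $\calS$ from message vectors to views. The view determines the multiset of messages, and $\Pr[\calS(z)\in E]\le e^\gamma\Pr[\calS(z')\in E]+\delta$ for every event $E$ whenever $z'$ is obtained from $z$ by swapping two messages.
\end{definition}

In a \emph{one-shuffler protocol}, user $i$ uses private coins to turn $x_i$ into $m$ messages from a finite alphabet, and all $N=mn$ messages go through the shuffler. Different users may use different randomizers, and all users are honest. In a \emph{two-shuffler protocol}, each user sends $m$ messages to each of two shufflers, still in a single round.

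A protocol is private \emph{against} a class of shufflers if the view is DP for every member of the class. Accuracy must also hold for every member. Since the uniform shuffler is always a member, we may assume that the analyzer's estimate depends only on the multisets of messages and on its own coins.\footnote{In~\cite{GKMNZ23} there are $m$ shufflers, each carrying one message per user. For pure DP, that model is no stronger than the local model, even when $\gamma=0$; the case $m=1$ appears in~\cite{BC20}. Indeed, fix messages $a_1,\dots,a_m$ and $s\in(0,1)$. The quantity $s^{|\{(i,j):z_{ij}\ne a_j\}|}$ is determined by the view, and its expectation is a product over users. So each user's factor changes by at most a factor $e^\eps$ with that user's input. Now let $s\to0$.}

\subsection{Our Contributions}
Let $\MSE^*(n,\eps,\gamma)$ be the infimum of the worst-case MSE for counting, over all one-shuffler protocols that are pure $\eps$-DP against $\gamma$-imperfect shufflers. There is no limit on communication or computation.

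\begin{theorem}[One shuffler]\label{thm:one}
Fix $\eps,\gamma>0$. As $n\to\infty$,
\[
\MSE^*(n,\eps,\gamma)=
\begin{cases}
V(\eps-\gamma)+o(1)&\text{if }\gamma<\eps,\\[2pt]
\Theta(n^{2/3})&\text{if }\gamma=\eps,\\[2pt]
\left(\frac{1-\kappa}{4\kappa}+o(1)\right)n&\text{if }\gamma>\eps,
\end{cases}
\]
where $\kappa=\rho+(1-\rho)\tanh^2(\eps/2)$ and $\rho=\frac{e^\eps-1}{e^\gamma-1}$. For any $0\le\delta=o(n^{-1/3})$, the same formulas hold for protocols that are $(\eps,\delta)$-DP against $(\gamma,\delta)$-DO shufflers.

In the protocols that attain these bounds, all users run the same randomizer. Each sends $\widetilde O(n)$ messages of $O(\log n)$ bits, or $\widetilde O(n^{5/3})$ such messages if $\gamma=\eps$.
\end{theorem}

Thus one imperfect shuffler consumes exactly $\gamma$ of the privacy budget. If the budget is smaller than $\gamma$, the shuffler improves on randomized response by only a constant factor. In particular, any transfer theorem for pure DP with one shuffler must increase $\eps$ by at least $\gamma$, however much it changes the protocol.

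With two shufflers the loss can be made arbitrarily small, for all protocols and all $\gamma$.

\begin{theorem}[Two shufflers]\label{thm:two}
Let $\calP$ be an $(\eps,\delta)$-DP protocol for the perfect shuffler, where $\delta\ge0$ and each of $n\ge2$ users sends at most $m$ messages of $\ell$ bits. For every $\gamma\ge0$ and $\alpha,\beta\in(0,1)$, there is a two-shuffler protocol, in which users know their indices, with the following properties.
\begin{enumerate}
\item It is $(\eps+\alpha,\delta)$-DP against any two independent $\gamma$-imperfect or $(\gamma,0)$-DO shufflers.
\item On every input, its output is within total variation distance $\beta$ of the output of $\calP$.
\item Each user sends $\poly(n,m,\ell,e^\gamma,1/\alpha,\log(1/\beta))$ bits.
\end{enumerate}
\end{theorem}

Privacy continues to hold if the two shufflers read their messages and talk to each other in public, provided that each one's part of the conversation is $(\gamma,0)$-DO (Definition~\ref{def:pair}). The degree of the polynomial is a large absolute constant, so the compiler is not meant to be practical.

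\begin{corollary}\label{cor:two}
For fixed $\eps>0$ and any $\gamma$, two independent $\gamma$-imperfect shufflers allow pure $\eps$-DP counting with MSE at most $V(\eps)+o(1)$, and summation of reals in $[0,1]$ with MSE at most $2/\eps^2+o(1)$. Each user sends $\poly(n,e^\gamma)$ bits.
\end{corollary}

\subsection{Overview of our Techniques}
\paragraph{Under pure DP, the shuffler might as well read the messages.}
Pure DP is a condition on each output separately. For one fixed output, a permutation determines who sent what, so weights on permutations act as weights on the contents of the messages. We may therefore assume that the shuffler guesses a user's bit from that user's messages and leaks the guess by randomized response with parameter $\gamma$.

If the protocol has MSE $M$, this guess is wrong with probability $O(M/n)$ for a typical user. The estimate itself must then be $(\eps-\gamma,O(M/n))$-DP for that user. At $\gamma=\eps$ this forces $\sqrt M\cdot M/n=\Omega(1)$, which explains the exponent $2/3$.

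\paragraph{Paying for exactly one swap.}
To match the lower bound, every change of input must be explained by a single swap, even in extremely unlikely executions. In the split-and-mix protocol~\cite{IKOS06}, a user sends random additive shares of a value. If these shares cover the group evenly, the user can move any amount to any other user by exchanging one share. We let a user ignore the input with a probability that rises smoothly as the shares become uneven. A P\'olya urn then picks a user whose noise absorbs the transferred amount.

\paragraph{Hiding an addition from two shufflers.}
Sharing a bit additively between two shufflers does not remove the leakage, because they can leak noisy copies of the two shares. Sharing it as an inner product does remove it, but inner products cannot be added share by share.

We let two users submit inner-product sharings of their bits and reveal the differences between them. With some probability they chose the same vectors, and the differences then give the XOR of the bits. Otherwise, the differences impose only linear conditions on the vectors, and the inner products stay hidden. We amplify this into a block that succeeds with probability at least $2^{-K}$ and has privacy loss $O(e^{2\gamma}4^{-K})$. The gap lets us repeat the block until it succeeds.

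\subsection{Preliminaries}
We write $\mathbf e_i$ for the $i$th unit vector. We freely use that the DP inequality extends from events to $[0,1]$-valued functions of the output.

A nonnegative function $F$ of a message vector is \emph{$(\gamma,\delta)$-smooth} if $F(z)\le e^\gamma F(z')+\delta$ whenever $z,z'$ differ by a swap. It is \emph{$\gamma$-smooth} if this holds with $\delta=0$. The probability of any event under a $(\gamma,\delta)$-DO shuffler is $(\gamma,\delta)$-smooth. Fixing some of the messages and taking averages both preserve smoothness.

\begin{definition}\label{def:pair}
A \emph{$\gamma$-DO pair} is a randomized map from two message vectors $(z^1,z^2)$ to a countable set of views. The view determines both multisets, and every view $y$ has probability $F^1_y(z^1)F^2_y(z^2)$ for some $\gamma$-smooth functions $F^1_y,F^2_y$.
\end{definition}

We take all view spaces to be countable, so two independent $(\gamma,0)$-DO shufflers form a $\gamma$-DO pair. For a conversation between shufflers with independent coins, $F^j_y$ is the probability that shuffler $j$ produces its part of $y$ when it is fed the other part.

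The distribution $\mathsf{Polya}(r,\lambda)$ gives mass $\binom{k+r-1}{k}\lambda^k(1-\lambda)^r$ to each integer $k\ge0$. A sum of $n$ independent $\mathsf{Polya}(1/n,e^{-a})$ variables is geometric. The difference of two independent such sums is discrete Laplace, with mass proportional to $e^{-a|k|}$ and variance $V(a)$.

\subsection{Related Work}
The closest work is~\cite{GKMNZ23}. It proves statistical security of split-and-mix for parallel imperfect shufflers with $\gamma\le\frac{1}{80}\log\log n$. That result concerns approximate DP and shufflers that do not read the messages, so it is consistent with Theorem~\ref{thm:one}. Amplification theorems for DO shufflers~\cite{GKLX22,ZS22,ZSCM23} apply to locally private reports and pay for the shuffler's leakage in the final privacy loss. Zhou and Shi~\cite{ZS22} also give multi-message protocols for summation and histograms under approximate DP. To our knowledge, the optimal error in either setting of Theorem~\ref{thm:one} was not known.

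For the perfect shuffler, pure-DP summation is studied in~\cite{GGK20,CY22,GKM23}. We borrow from this work the idea of making extreme outcomes independent of the input. P\'olya noise is used as in~\cite{BBGN20}, and our local step for $\gamma\ge\eps$ is the four-outcome channel of~\cite{KOV15}. Bitansky, Erabelli, Garg and Ishai~\cite{BEGI25} show that a perfect shuffler can compute every function with statistical security. Theorem~\ref{thm:two} applies to the DP protocols obtained in this way.

The contrast between our two theorems resembles that between one and two weak random sources~\cite{SV86,CG88}. Inner products have been used for lower bounds in two-party DP~\cite{MMPRTV10} and for leakage-resilient storage~\cite{DDV10}. Interactive computation under bounded two-party leakage is studied in~\cite{GIMSS16}. The new issue here is to add such encodings when independent users send them in one round.

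\section{A Simple Reduction}
We first show that imperfect and DO shufflers are equivalent for pure DP. We write $Z=(Z_1,\dots,Z_n)$ for the users' tuples of messages and $\E_x$ for expectation on input $x$.

\begin{lemma}\label{lem:equiv}
Every $\gamma$-imperfect shuffler is $(\gamma,0)$-DO. Conversely, a one-shuffler protocol that is $\eps$-DP against $\gamma$-imperfect shufflers is $\eps$-DP against $(\gamma,0)$-DO shufflers.
\end{lemma}
\begin{proof}
For a transposition $\tau$, we have $\Pr[z\circ\tau\circ\pi\in E]=\sum_\pi\mu(\tau\circ\pi)\one[z\circ\pi\in E]$. Since $\Swap(\pi,\tau\circ\pi)=1$, the first claim follows.

For the converse, it suffices to prove $\E_xF(Z)\le e^\eps\E_{x'}F(Z)$ for all neighbors $x,x'$ and all $\gamma$-smooth $F$. Splitting $F$ by the multiset of messages, we may assume that $F$ is nonzero and supported on the rearrangements of one vector $y$. Let $\mu(\pi)=F(y\circ\pi^{-1})/C$, where $C$ normalizes. If $\pi,\pi'$ differ by a transposition, then $y\circ\pi^{-1}$ and $y\circ\pi'^{-1}$ differ by a swap. Hence $\mu$ is $\gamma$-imperfect. Let $s$ be the number of permutations that fix $y$. For every $z$,
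\[\Pr_{\pi\sim\mu}[z\circ\pi=y]=\frac sC\,F(z).\]
The DP inequality for this shuffler and the output $y$ is the desired bound.
\end{proof}

All our lower bounds follow from one inequality.

\begin{lemma}\label{lem:key}
Suppose that a one-shuffler protocol is $(\eps,\delta)$-DP against $(\gamma,0)$-DO shufflers. Let $B\in\{0,1\}$ be any function of $Z$, and let $g\in[0,1]$ be any function of the multiset of messages. For all neighbors $x,x'$,
\[\E_x\big[g\cdot(1+(e^\gamma-1)B)\big]\le e^\eps\,\E_{x'}\big[g\cdot(1+(e^\gamma-1)B)\big]+(1+e^\gamma)\delta.\]
\end{lemma}
\begin{proof}
Consider the shuffler that outputs the multiset together with a bit $\widetilde B$, which is $1$ with probability $(1+(e^\gamma-1)B)/(1+e^\gamma)$. It is $(\gamma,0)$-DO. Apply the DP inequality to $g\widetilde B$.
\end{proof}

\section{Differentially Private Summation with One Shuffler}
In this section we prove Theorem~\ref{thm:one}. All our protocols rest on the following structural statement, whose proof is deferred to Section~\ref{sec:soft}.

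\begin{lemma}[Soft split-and-mix]\label{lem:soft}
Let $\G$ be an abelian group of order $q\ge2$, and let $\alpha,\beta\in(0,1]$. There are $m=O\big(\frac q{\alpha^2}\log\frac q{\alpha\beta}\big)$ and a randomizer $\calR:\G\to\G^m$ with the following properties.
\begin{enumerate}
\item The entries of $\calR(v)$ sum to $v$ with probability at least $1-\beta$.
\item Let $\gamma,\delta\ge0$, let $F$ be $(\gamma,\delta)$-smooth on $\G^{mn}$, and put $\Phi(v)=\E F(\calR(v_1),\dots,\calR(v_n))$, with independent calls to $\calR$. For all $v\in\G^n$, $i,j\in[n]$ and $\Delta\in\G$,
\[\Phi(v)\le e^{\gamma+\alpha}\,\Phi(v+\Delta\mathbf e_i-\Delta\mathbf e_j)+\delta.\]
\end{enumerate}
\end{lemma}

\subsection{Upper Bounds}
\begin{lemma}\label{lem:sum}
Let $K\ge1$ be an integer, $a>0$ and $\alpha\in(0,1]$. There is a one-shuffler protocol for summing $v_1,\dots,v_n\in\{0,\dots,K\}$, with output in $[0,nK]$ and MSE at most $K^3V(a)+1/n$, that is $(\gamma+a+\alpha,\delta)$-DP against $(\gamma,\delta)$-DO shufflers for all $\gamma,\delta\ge0$. All users run the same randomizer and send $O\big(\frac{nK}{\alpha^2}\log\frac{nK}\alpha\big)$ elements of $\Z_{2nK}$.
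\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:soft} with $\G=\Z_{2nK}$ and $\beta=n^{-4}K^{-2}$. For each $\Delta\in\{\pm1,\dots,\pm K\}$, user $i$ draws an independent $\xi_{i,\Delta}\sim\mathsf{Polya}(1/n,e^{-a})$. The user sets $\eta_i=\sum_\Delta\Delta\,\xi_{i,\Delta}$ and sends $\calR(v_i+\eta_i)$. The analyzer outputs the cyclic distance from the sum of all messages to $0$.

Cyclic distance is $1$-Lipschitz and is the identity on $\{0,\dots,nK\}$. So if all calls to $\calR$ give the right sum, the error is at most $|\sum_i\eta_i|$. Otherwise it is at most $nK$. Thus the MSE is at most $V(a)\sum_{\Delta=1}^K\Delta^2+n\beta(nK)^2\le K^3V(a)+1/n$.

For privacy, let $v=v'+\Delta\mathbf e_i$ with $\Delta\ne0$. Let $\xi=(\xi_{j,\Delta})_{j\in[n]}$, let $P$ be its mass function, and write $|\xi|=\sum_j\xi_j$. Given $\xi$, choose $J=j$ with probability $(\xi_j+1/n)/(|\xi|+1)$. For $k\ne0$,
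\[
\Pr[\xi+\mathbf e_J=k]=\sum_{j:k_j\ge1}P(k-\mathbf e_j)\frac{k_j-1+1/n}{|k|}
=\sum_je^aP(k)\frac{k_j}{|k|}=e^aP(k).
\]
Hence the law of $\eta+\Delta\mathbf e_J$ is at most $e^a$ times the law of $\eta$. Let $F$ be the probability of a given event of the view. By Lemma~\ref{lem:soft},
\[
\E\Phi(v'+\Delta\mathbf e_i+\eta)\le e^{\gamma+\alpha}\E\Phi(v'+\eta+\Delta\mathbf e_J)+\delta
\le e^{\gamma+\alpha+a}\E\Phi(v'+\eta)+\delta.\qedhere
\]
\end{proof}

When $\gamma\ge\eps$, the users must also randomize their inputs locally.

\begin{lemma}\label{lem:local}
Suppose that a protocol on a finite input domain is $(\gamma',\delta)$-DP, where $\gamma'>\eps$. Let $\rho'=\frac{e^\eps-1}{e^{\gamma'}-1}$. If each user first applies an $(\eps,\rho')$-DP local randomizer to the input, the resulting protocol is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
Fix an event, a user $i$, and the other users' inputs. Let $\psi(v)$ be the probability of the event when the local randomizer of user $i$ returns $v$, and let $\psi_0=\min_v\psi(v)$. Then $0\le\psi-\psi_0\le(e^{\gamma'}-1)\psi_0+\delta$. Privacy of the local randomizer gives
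\[\E_x[\psi-\psi_0]\le e^\eps\E_{x'}[\psi-\psi_0]+(e^\eps-1)\psi_0+\rho'\delta.\]
This rearranges to $\E_x\psi\le e^\eps\E_{x'}\psi+\rho'\delta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:one}]
If $\gamma<\eps$, apply Lemma~\ref{lem:sum} with $K=1$, $\alpha=1/\log n$ and $a=\eps-\gamma-\alpha$.

Now let $\gamma\ge\eps$. For parameters $K,a,\alpha$ chosen below, put
\[\gamma'=\gamma+a+\alpha,\qquad\rho'=\frac{e^\eps-1}{e^{\gamma'}-1},\qquad\tau=\tanh(\eps/2),\qquad\kappa'=\rho'+(1-\rho')\tau^2.\]
Let $s_i=2x_i-1$. With probability $\rho'$, user $i$ sets $y_i=s_i$. Otherwise the user sets $y_i=\pm\tau s_i$ with probabilities $(1\pm\tau)/2$. Then $\E y_i=\kappa's_i$ and $\E y_i^2=\kappa'$. The user rounds $K(1+y_i)/2$ without bias to an adjacent integer $v_i$ and runs the protocol of Lemma~\ref{lem:sum} on $v_i$. The map $x_i\mapsto v_i$ is $(\eps,\rho')$-DP, so Lemma~\ref{lem:local} gives $(\eps,\delta)$-DP.

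Given the estimate $T$ of $\sum_iv_i$, the analyzer outputs $\frac n2+\frac1{\kappa'}\big(\frac TK-\frac n2\big)$. This would be unbiased if $T$ were exact. Rounding has no effect when $y_i=\pm1$. By the triangle inequality, the root mean squared error is at most
\[
\sqrt{n\left(\frac{1-\kappa'}{4\kappa'}+\frac{1-\rho'}{4\kappa'^2K^2}\right)}+\frac{\sqrt{KV(a)+1/n}}{\kappa'}.
\]
If $\gamma=\eps$, take $K=1$ and $a=\alpha=n^{-1/3}$. Then $1-\kappa'\le1-\rho'=O(n^{-1/3})$, and both terms are $O(n^{1/3})$. If $\gamma>\eps$, take $K=\lceil\log n\rceil$ and $a=\alpha=1/\log n$. Then $\kappa'\to\kappa$, and the second term is $o(\sqrt n)$.
\end{proof}

\paragraph{Application to real summation.}
For inputs in $[0,1]$, take $K=n^2$ and $v_i=\lfloor Kx_i\rfloor$. Modify the protocol of Lemma~\ref{lem:sum} so that only user $1$ adds noise, with mass proportional to $e^{-a|k|/K}$, and divide the output by $K$. The same privacy proof applies with $J=1$. Since $V(a/K)/K^2\le2/a^2$, we obtain $\eps$-DP with MSE at most $2/(\eps-\gamma)^2+o(1)$ for fixed $0\le\gamma<\eps$.

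\subsection{Lower Bounds}
By Lemma~\ref{lem:equiv}, it suffices to consider a protocol that is $(\eps,\delta)$-DP against $(\gamma,0)$-DO shufflers, with $\delta=o(n^{-1/3})$. Let $T$ be its estimate, and let $M>0$ be an upper bound on its MSE for all inputs.

\begin{lemma}\label{lem:chain}
Let $\gamma\le\eps$, $n'=\lfloor n/2\rfloor$ and $\delta'=8e^\eps M/n+2\delta$. There are real random variables $T_0,\dots,T_{n'}$ with $\E(T_k-k)^2\le M$ and
\[\Pr[T_k\in E]\le e^{\eps-\gamma}\Pr[T_{k'}\in E]+\delta'\qquad\text{for all $E$, whenever }|k-k'|=1.\]
\end{lemma}
\begin{proof}
Let $X$ be a uniformly random input. Its bits are independent given $Z$, and $T$ is independent of $X$ given $Z$. Therefore $M\ge\sum_i\E\Var(X_i\mid Z_i)$. Let $B_i$ be the more likely value of $X_i$ given $Z_i$. Since $p(1-p)\ge\frac12\min(p,1-p)$, we get $\sum_i\Pr[B_i\ne X_i]\le2M$. So at least $n'$ users satisfy
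\[\Pr[B_i=1\mid X_i=0]+\Pr[B_i=0\mid X_i=1]\le8M/n.\]

Let $x,x'$ differ at such a user $i$. Apply Lemma~\ref{lem:key} with $B=\one[B_i=x_i]$, and with $g$ the probability that $T\in E$ given the multiset. This yields
\[
e^\gamma\Pr_x[T\in E]-(e^\gamma-1)\Pr_x[B=0]\le e^\eps\Pr_{x'}[T\in E]+e^\eps(e^\gamma-1)\Pr_{x'}[B=1]+(1+e^\gamma)\delta.
\]
Dividing by $e^\gamma$ gives $\Pr_x[T\in E]\le e^{\eps-\gamma}\Pr_{x'}[T\in E]+\delta'$. Let $T_k$ be the estimate when the first $k$ of these users hold $1$ and all other users hold $0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:one}]
We treat the three regimes in turn.

\medskip\noindent\textbf{At the threshold.}
Let $\gamma=\eps$ and $k=\lfloor4\sqrt M\rfloor+1$. If $k>n'$, then $M=\Omega(n^2)$. Otherwise, Markov's inequality for the squared error gives $\Pr[T_0\ge k/2]\le1/4$ and $\Pr[T_k\ge k/2]\ge3/4$. By Lemma~\ref{lem:chain},
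\[\tfrac12\le k\delta'\le(4\sqrt M+1)(8e^\eps M/n+2\delta).\]
Since $\delta=o(n^{-1/3})$, this forces $M=\Omega(n^{2/3})$.

\medskip\noindent\textbf{Below the threshold.}
Let $\lambda=e^{-(\eps-\gamma)}<1$. We may assume $M\le V(\eps-\gamma)$, so $\delta'=o(1)$. Put $W=T_k-k$ for a uniform $k\in\{0,\dots,n'\}$. Averaging Lemma~\ref{lem:chain} over $k$ gives, for both signs and every $E$,
\begin{equation}\label{eq:shift}
\Pr[W\in E\pm1]\ge\lambda\Pr[W\in E]-\eta,\qquad\eta:=\delta'+\tfrac1{n'+1}=o(1).
\end{equation}
For $t\in(0,1)$, let $u_t=\Pr[W>t]$ and $v_t=\Pr[W\le t-1]$. By~\eqref{eq:shift}, both $u_t+\lambda v_t$ and $v_t+\lambda u_t$ are at least $\lambda-\eta$. Also, for integers $j\ge0$,
\[\Pr[W>t+j]\ge\lambda^ju_t-j\eta,\qquad\Pr[W\le t-1-j]\ge\lambda^jv_t-j\eta.\]
Insert these bounds, for $j\le\eta^{-1/4}$, into $\E W^2=\int_0^\infty2s\,(\Pr[W>s]+\Pr[W\le-s])\,ds$. The error terms contribute $O(\eta^{1/4})$, and extending the sum to all $j$ changes it by $o(1)$. Thus
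\begin{align*}
M\ge\E W^2&\ge2\int_0^1\sum_{j\ge0}\lambda^j\big((t+j)u_t+(1-t+j)v_t\big)\,dt-o(1)\\
&=\frac2{(1-\lambda)^2}\int_0^1\big(t(u_t+\lambda v_t)+(1-t)(v_t+\lambda u_t)\big)\,dt-o(1)\\
&\ge\frac{2\lambda}{(1-\lambda)^2}-o(1)=V(\eps-\gamma)-o(1).
\end{align*}

\medskip\noindent\textbf{Above the threshold.}
Let $\gamma>\eps$. We may assume $M=O(n)$. Fix a user $i$, and let $R_0,R_1$ be the laws of $Z_i$ on the two inputs. Lemma~\ref{lem:key} with $g=1$ and $B=\one[Z_i\in E]$ gives $R_c(E)\le e^\eps R_{1-c}(E)+\rho+o(1)$ for $c\in\{0,1\}$, uniformly in $i$ and $E$. Equivalently,
\[\sum_z\min\big(R_c(z),e^\eps R_{1-c}(z)\big)\ge1-\rho-o(1).\]
For $r,s\ge0$, not both zero, we have
\[\frac{2rs}{r+s}\ge\frac{2e^\eps}{(1+e^\eps)^2}\big(\min(r,e^\eps s)+\min(s,e^\eps r)\big).\]
To check this, assume $r\ge s>0$ and put $t=r/s$. For $t\le e^\eps$, use that $t/(1+t)^2$ decreases. For $t>e^\eps$, use that $t/(1+t)$ increases. It follows that
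\[h_i(p):=\sum_z\frac{R_0(z)R_1(z)}{pR_1(z)+(1-p)R_0(z)}\]
satisfies $h_i(1/2)\ge(1-\rho)\frac{4e^\eps}{(1+e^\eps)^2}-o(1)=1-\kappa-o(1)$. Hence $h_i(p)\ge1-\kappa-o(1)$ whenever $|p-1/2|\le n^{-1/4}$.

Now draw the inputs independently with mean $p$, and let $S$ be their sum. The bias $b(p)=\E_p[T-S]$ is a polynomial bounded in absolute value by $\sqrt M$ on $[0,1]$. By the mean value theorem, some $p$ with $|p-1/2|\le n^{-1/4}$ has $|b'(p)|\le n^{1/4}\sqrt M=o(n)$. Fix this $p$, and put $\nu=p(1-p)$, $H=\sum_ih_i(p)$ and $\widehat S=\E[S\mid Z]$. Since $\E\Var(X_i\mid Z_i)=\nu h_i(p)$,
\[\E(S-\widehat S)^2=\nu H,\qquad\Var\widehat S=\nu(n-H).\]
Moreover, $\Cov(T,\widehat S)=\Cov(T,S)=\nu\frac d{dp}\E_pT=\nu(n+b'(p))$. This is positive for large $n$, so $H<n$. By orthogonality and Cauchy--Schwarz,
\[
M\ge\E(S-\widehat S)^2+\frac{\Cov(T-\widehat S,\widehat S)^2}{\Var\widehat S}
=\nu\left(H+\frac{(H+b'(p))^2}{n-H}\right).
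\]
Substituting $H\ge(1-\kappa-o(1))n$ and $\nu=\frac14-o(1)$ gives $M\ge\big(\frac{1-\kappa}{4\kappa}-o(1)\big)n$.
\end{proof}

\section{A Transfer Theorem for Two Shufflers}
Statistical security does not preserve pure DP. We need a summation protocol whose security error is multiplicative on every view.

\begin{theorem}\label{thm:xor}
Let $n\ge2$, $d\ge1$, $\gamma\ge0$ and $\alpha,\beta\in(0,1)$. There is a two-shuffler protocol that computes the sum of $x_1,\dots,x_n\in\F_2^d$ with probability at least $1-\beta$, using $\poly(n,d,e^\gamma,1/\alpha,\log(1/\beta))$ bits per user. For every $\gamma$-DO pair, every view $y$, and all inputs $x,x'$ with the same sum,
\[\Pr_x[y]\le e^\alpha\Pr_{x'}[y].\]
\end{theorem}

We first deduce Theorem~\ref{thm:two}. It is well known that secure summation can implement a shuffler (e.g.,~\cite{BBGLR20}). We use the encoding of a set by its power sums~\cite{DORS08}.

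\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $N=mn$. Each user runs the randomizer of $\calP$ and appends to each message a $1$ and $\lceil\log_2(N^2/\beta)\rceil$ random bits. View the extended messages as nonzero elements $\omega$ of a field of characteristic two. The user adds up the vectors $(\omega,\omega^2,\dots,\omega^{2N})$ over these messages. The result is the user's input to the protocol of Theorem~\ref{thm:xor}, run with failure probability $\beta/2$. Let $\Sigma$ be the total over all users.

With probability at least $1-\beta/2$, the extended messages are distinct. Then $\Sigma$ determines them: two different sets of size at most $N$ with the same power sums would give a dependence among at most $2N$ Vandermonde columns. So the analyzer recovers the multiset of messages of $\calP$ with probability at least $1-\beta$, and runs the analyzer of $\calP$ on it.

The variable $\Sigma$ can be sampled exactly from the multiset of messages of $\calP$, so it is $(\eps,\delta)$-DP. Fix an event $E$ of the view. Let $\psi(s)\in[0,1]$ be the largest probability of $E$ over all inputs to the summation protocol that have total $s$. By Theorem~\ref{thm:xor}, each such input gives $E$ probability at least $e^{-\alpha}\psi(s)$. Thus, for neighboring inputs $x,x'$ of $\calP$,
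\[\Pr_x[E]\le\E_x\psi(\Sigma)\le e^\eps\E_{x'}\psi(\Sigma)+\delta\le e^{\eps+\alpha}\Pr_{x'}[E]+\delta.\qedhere\]
\end{proof}

For Corollary~\ref{cor:two}, take the protocol of Lemma~\ref{lem:sum} with $K=1$, or its variant for real inputs, with $\alpha=1/\log n$ and $a=\eps-2\alpha$. It is $(\eps-\alpha)$-DP for the perfect shuffler. Compile it with parameters $\alpha$ and $\beta=n^{-3}$, keeping the output in $[0,n]$.

\subsection{Adding Two Bits}
We describe a \emph{block}, which is run by two users holding bits $u$ and $v$. Let $K\ge1$, $T=2^{12}$ and $\G=\F_2^{7KT}$. Arithmetic on shares is over $\F_2$.
\begin{enumerate}
\item The first user splits $u$ into uniformly random additive shares $u_1,\dots,u_K$.
\item Independently for each $(k,t)\in[K]\times[T]$, this user draws $L_{kt},R_{kt}\in\F_2^6$ and $a_{kt},b_{kt}\in\F_2$ uniformly subject to
\[\ip{L_{kt}}{R_{kt}}+a_{kt}+b_{kt}=u_k.\]
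Let $P=(L,a)\in\G$ and $Q=(R,b)\in\G$.
\item The second user independently does the same with $v$, obtaining $v_1,\dots,v_K$, $P'$ and $Q'$.
\item They send $\calR(P),\calR(P')$ to the first shuffler and $\calR(Q),\calR(Q')$ to the second. Here $\calR$ is the randomizer of Lemma~\ref{lem:soft} with $\alpha=1$. Every message is labeled with the name of the block.
\end{enumerate}

Suppose that the four calls to $\calR$ give the right sums. Then the analyzer learns
\[(\bar L,\bar a):=P+P',\qquad(\bar R,\bar b):=Q+Q'.\]
If $\bar L_{kt}=\bar R_{kt}=0$, then $\bar a_{kt}+\bar b_{kt}=u_k+v_k$. Call the block \emph{lucky} if for each $k$ this happens for some $t$. The analyzer can recognize a lucky block and recover $u+v$ from it. Since $(\bar L,\bar R)$ is uniform, a block is lucky with probability at least $(1-1/e)^K\ge2^{-K}$.

\begin{lemma}\label{lem:block}
Let $\Lambda=e^{\gamma+1}$, and suppose that $\zeta:=\Lambda^24^{-K}\le1/2$. Fix a $\gamma$-DO pair, a view $y$, and all messages outside one block. Let $W(u,v)$ be the probability of $y$ when the block has inputs $u,v$. Then $W(u,v)\le e^{3\zeta}\,W(u+1,v+1)$.
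\end{lemma}
\begin{proof}
Average over the coins of the four calls to $\calR$. By Definition~\ref{def:pair}, the probability of $y$ given $P,P',Q,Q'$ has the form $\Phi_1(P,P')\Phi_2(Q,Q')$, where Lemma~\ref{lem:soft} applies to each factor.

Fix values of $\bar L,\bar a,\bar R,\bar b$. We compare their contributions to the two sides. Put
\[f(P)=\Phi_1\big(P,P+(\bar L,\bar a)\big),\qquad g(Q)=\Phi_2\big(Q,Q+(\bar R,\bar b)\big).\]
Any two pairs with the same sum differ by one transfer. So Lemma~\ref{lem:soft} gives
\begin{equation}\label{eq:ratio}
\max f\le\Lambda\min f,\qquad\max g\le\Lambda\min g.
\end{equation}

\medskip\noindent\textbf{Reduction to rectangles.}
Let $\sigma_k=u_k+v_k$. The vector $\sigma$ is independent of the first user's coins, and its law depends only on $u+v$. Condition on it. Given the first user's choices, the second user produces the prescribed sums with probability $2^{-13KT}$ if
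\[\ip{L_{kt}+\bar L_{kt}}{R_{kt}+\bar R_{kt}}+a_{kt}+\bar a_{kt}+b_{kt}+\bar b_{kt}=u_k+\sigma_k\qquad\text{for all }k,t,\]
and with probability zero otherwise. Subtracting the first user's constraint turns this condition into
\begin{equation}\label{eq:linear}
\ip{L_{kt}}{\bar R_{kt}}+\ip{\bar L_{kt}}{R_{kt}}=\sigma_k+\ip{\bar L_{kt}}{\bar R_{kt}}+\bar a_{kt}+\bar b_{kt}\qquad\text{for all }k,t.
\end{equation}
This is a condition on $(L,R)$ alone, and it does not involve $u$.

Partition the solutions of~\eqref{eq:linear} by the values of all $\ip{L_{kt}}{\bar R_{kt}}$ and $\ip{\bar L_{kt}}{R_{kt}}$. Each nonempty part is a rectangle $A\times B$ with $A=\prod A_{kt}$ and $B=\prod B_{kt}$, where $A_{kt},B_{kt}\subseteq\F_2^6$ have at least $32$ elements each. The pair $(L,R)$ is uniform and independent of $(u_k)_k$, so the weight of a rectangle does not depend on $u$. It therefore suffices to compare, for each rectangle, the two numbers
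\[I_u=\E\big[f(L,a)\,g(R,b)\ \big|\ (L,R)\in A\times B\big],\qquad u\in\{0,1\},\]
where the expectation is over the first user's coins on input $u$.

\medskip\noindent\textbf{Bounding one rectangle.}
Given $(L,R)$, the density of $(a,b)$ relative to the uniform distribution is
\[\sum_{\xi\in\F_2^{K\times T}}(-1)^{\sum_{k,t}\xi_{kt}(\ip{L_{kt}}{R_{kt}}+a_{kt}+b_{kt})}\cdot\E_{u_1,\dots,u_K}(-1)^{\sum_ku_k\sum_t\xi_{kt}}.\]
The last expectation is $1$ if all $K$ rows of $\xi$ have even weight, $(-1)^u$ if all have odd weight, and $0$ otherwise. Define $f_\xi(L)=\E_a[f(L,a)(-1)^{\ip\xi a}]$ for uniform $a$, and define $g_\xi(R)$ likewise. Then
\[
\frac{I_0-I_1}2=\sum_{\xi:\text{ all rows odd}}\E_{L\in A,\,R\in B}\Big[f_\xi(L)\,g_\xi(R)\prod_{k,t}(-1)^{\xi_{kt}\ip{L_{kt}}{R_{kt}}}\Big].
\]
Each summand evaluates a tensor product of bilinear forms, one on $L^2(A_{kt})\times L^2(B_{kt})$ for each $(k,t)$. All norms are taken under uniform probability measures. A factor with $\xi_{kt}=0$ has norm $1$. A factor with $\xi_{kt}=1$ comes from a submatrix of the $64\times64$ Hadamard matrix, so it has norm at most $8/\sqrt{|A_{kt}||B_{kt}|}\le1/4$. There are at least $K$ factors of the second kind. By Cauchy--Schwarz, Parseval's identity and~\eqref{eq:ratio},
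\[
\frac{|I_0-I_1|}2\le4^{-K}\sum_\xi\|f_\xi\|_2\|g_\xi\|_2\le4^{-K}\max f\max g\le\zeta\min f\min g\le\zeta\,\frac{I_0+I_1}2.
\]
So each of $I_0,I_1$ is at most $\frac{1+\zeta}{1-\zeta}\le e^{3\zeta}$ times the other. Summing over the rectangles, over $\sigma$ and over the prescribed sums proves the lemma.
\end{proof}

\subsection{From Two Users to $n$ Users}
\begin{proof}[Proof of Theorem~\ref{thm:xor}]
Put $\lambda=\ln(n^2d/\beta)$, and let $K$ be the least integer with $2^K\ge3\Lambda^2n^2d\lambda/\alpha$. User $i$ splits $x_i$ into uniformly random additive shares $x_{ij}\in\F_2^d$, one for each $j\ne i$. For each pair $i<j$ and each coordinate, users $i$ and $j$ run $\lceil2^K\lambda\rceil$ independent blocks on that coordinate of $x_{ij}$ and $x_{ji}$. This needs no communication between them. The total number of blocks is $D\le n^2d\,2^K\lambda$, so $3\zeta D\le\alpha$. We set the failure probability of $\calR$ to $\beta/(8D)$.

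\medskip\noindent\textbf{Correctness and communication.}
All $4D$ calls to $\calR$ give the right sums except with probability $\beta/2$. A given pair and coordinate has no lucky block with probability at most $e^{-\lambda}$, and there are at most $n^2d/2$ such choices. So with probability at least $1-\beta$ the analyzer learns every $x_{ij}+x_{ji}$. These add up to $\sum_ix_i$.

Since $T$ is a constant, $|\G|=(2^K)^{7T}$ is polynomial in $2^K$. Each call to $\calR$ produces $O(|\G|\log(|\G|D/\beta))$ messages. This gives the communication bound.

\medskip\noindent\textbf{Security.}
Let $x,x'$ have the same sum. Given shares of $x$, add $x_i+x_i'$ to both $x_{in}$ and $x_{ni}$ for each $i<n$. The result is a correctly distributed sharing of $x'$. Under this coupling, the two input bits of each block are either both unchanged or both flipped. Given the shares, different blocks use independent coins. We may therefore change the blocks one at a time, applying Lemma~\ref{lem:block} for each fixing of the other messages. The probability of any view changes by a factor of at most $e^{3\zeta D}\le e^\alpha$.
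\end{proof}

\section{Security of Soft Split-and-Mix}\label{sec:soft}
It remains to prove the structural statement used in both protocols.

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Let $\theta=\alpha/6$. Choose the least positive $m\equiv1\pmod q$ with
\begin{equation}\label{eq:m}
3q\exp\left(-\frac{\theta^2m}{48q}\right)\le\min(\beta,\theta).
\end{equation}
Put $t=\theta m/(2q)$. Then~\eqref{eq:m} implies $qe^{-\theta t}\le\theta$ and $2t\ge1$. For $z\in\G^m$, let $\Sigma z$ be the sum of its entries, and let $N_c(z)$ be the number of entries equal to $c$. Define
\[b(z)=\max_{c\in\G}\left|N_c(z)-\frac mq\right|,\qquad w(z)=\frac1{1+e^{\theta(b(z)-t)}}.\]
Changing one entry of $z$ changes $b(z)$ by at most $1$. Hence it changes each of $w(z)$ and $1-w(z)$ by a factor of at most $e^\theta$.

On input $v$, the randomizer $\calR$ draws $z$ uniformly. With probability $w(z)$, it adds $v-\Sigma z$ to every entry. It then outputs the vector. Since $m\equiv1\pmod q$, the addition makes the sum equal to $v$. Adding a constant to all entries does not change $w$. So the density of $\calR(v)$ relative to the uniform distribution is
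\[r_v(z)=1-w(z)+q\,w(z)\,\one[\Sigma z=v].\]

\medskip\noindent\textbf{Correctness.}
By a Chernoff bound and~\eqref{eq:m}, the addition is skipped with probability at most
\[\Pr[b(z)>t/2]+e^{-\theta t/2}\le2qe^{-\theta^2m/(48q)}+e^{-\theta^2m/(4q)}\le\beta.\]

\medskip\noindent\textbf{Splitting the density.}
The second claim is trivial for $i=j$, so let $i\ne j$. After averaging over the other users, $F$ is a $(\gamma,\delta)$-smooth function of the tuples $z,z'$ of users $i,j$. Expectations below are over uniform $(z,z')$. Put $C=(1-w(z))(1-w(z'))$, and define $A,A'\ge0$ by
\[r_{v_i}(z)\,r_{v_j}(z')=C+A,\qquad r_{v_i+\Delta}(z)\,r_{v_j-\Delta}(z')=C+A'.\]
We must show that $\E[(C+A)F]\le e^{\gamma+\alpha}\E[(C+A')F]+\delta$.

Let $U$ be the set of pairs for which both $b(z)$ and $b(z')$ exceed $2t$. On $U$, both tuples satisfy $qw/(1-w)\le qe^{-\theta t}\le\theta$. Therefore
\begin{equation}\label{eq:U}
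A\le(2\theta+\theta^2)C\le3\theta C\qquad\text{on }U.
\end{equation}

\medskip\noindent\textbf{Swapping one share.}
For $(z,z')\notin U$, a \emph{move} is a pair of positions $(s,s')$ with $z'_{s'}=z_s+\Delta$. One of the two tuples has all its counts within $2t=\theta m/q$ of $m/q$. So the number of moves is
\[\sum_cN_c(z)N_{c+\Delta}(z')\ge(1-\theta)\frac{m^2}q.\]
Swapping the two entries of a move gives a pair $(\hat z,\hat z')$ with $\Sigma\hat z=\Sigma z+\Delta$ and $\Sigma\hat z'=\Sigma z'-\Delta$. Comparing the three terms of $A$ with those of $A'$, and using smoothness, we get
\[A(z,z')\le e^{2\theta}A'(\hat z,\hat z'),\qquad F(z,z')\le e^\gamma F(\hat z,\hat z')+\delta.\]

Conversely, suppose that $(\hat z,\hat z')$ arises from some move. Then one of its two tuples has $b\le2t+1\le2\theta m/q$. The original pair is determined by the positions $(s,s')$, which must satisfy $\hat z_s=\hat z'_{s'}+\Delta$. So $(\hat z,\hat z')$ arises in at most $(1+2\theta)m^2/q$ ways. Averaging over the moves of each pair outside $U$ gives
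\[\E[AF\one_{U^c}]\le e^{\gamma+2\theta}\,\frac{1+2\theta}{1-\theta}\,\E[A'F]+\delta\,\E[A]\le e^{\gamma+6\theta}\,\E[A'F]+\delta.\]
Together with~\eqref{eq:U}, this yields
\[\E[(C+A)F]\le(1+3\theta)\E[CF]+e^{\gamma+6\theta}\E[A'F]+\delta\le e^{\gamma+\alpha}\E[(C+A')F]+\delta.\qedhere\]
\end{proof}

\section{Conclusion and Discussion}
For pure-DP counting, one $\gamma$-imperfect shuffler costs exactly $\gamma$ of the privacy budget. Two independent ones can replace a perfect shuffler in any protocol with bounded communication, at an arbitrarily small cost in privacy.

Our lower bounds use that privacy must hold for every shuffler in the class. They do not apply to one particular shuffler, such as the one given by independent Laplace delays. Nor do they apply to approximate DP when the shuffler cannot read the messages.

We have not optimized communication. Some exponential dependence on $\gamma$ is needed once $\gamma$ is much larger than $\log n$, because the shuffler with $\mu(\pi)\propto e^{-\gamma\Swap(\pi,\mathrm{id})}$ leaves all $N$ messages in place with probability at least $1-N^2e^{-\gamma}$. For constant $\gamma$, can Theorem~\ref{thm:one} or Corollary~\ref{cor:two} be achieved with polylogarithmically many messages per user? We also leave open the leading constant at $\gamma=\eps$, and a version of Theorem~\ref{thm:two} for shufflers whose own guarantee has an additive error.

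\end{document}
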